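\documentclass[10pt,twocolumn,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\pr}[1]{\mathbb{P}(#1)}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bd}{\mathrm{bd}}
\newcommand{\de}{\mathrm{de}}
\newcommand{\lpa}{\mbox{\rm lcn-pa}}
\newcommand{\lde}{\mbox{\rm lcn-de}}

\title{Markov Conditions in Logical Credal Networks:\\
A Proof Without Moral Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Cozman on {\em Logical Credal Networks}: when the
structure of a network is a chain graph and probabilities are positive, the
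Markov condition of the network is equivalent to the local Markov condition
for chain graphs. We give a short, self-contained proof that stays with
local conditions throughout. We then derive the associated factorization and
show that neither hypothesis can be dropped.
\end{abstract}

\section{Introduction}

This paper is concerned with the independence relations encoded by a Logical
Credal Network (LCN). In this language, due to Qian et al.~\cite{Qian}, one
writes down bounds on probabilities of formulas, and a Markov condition
turns the syntax of those bounds into independence relations.

Cozman~\cite{Cozman} attached to each LCN a graph, its {\em structure}, and
proved that when this graph has no directed cycles, the Markov condition of
the LCN and the usual local condition for chain graphs hold for the same
positive distributions. This is the result that makes chain graph
factorization available to LCNs. His proof first restates the condition in
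terms of ``strict'' descendants and splits the descendants of a node into
strict and weak ones. It then invokes the theorem, due to
Frydenberg~\cite{Frydenberg}, that the local condition for chain graphs
implies the global one. Finally it verifies a separation statement in the
moral graph of an ancestral set. We know of no other proof.\footnote{Our
comparisons and numbering refer to the arXiv version of \cite{Cozman}. We
have not been able to consult the journal version \cite{Journal}.}

In this paper we show that all three steps can be avoided. We look at one
conditional probability of a node $A$, and at a last descendant $B$ on which
it depends. The local condition {\em at $B$}, read from right to left, says
that it does not depend on $B$ after all. The proof of the theorem needs no
global condition, no moral graph and no chain components, and it relies on
no cited result.

The ingredients are classical. Discarding irrelevant variables one by one is
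the Intersection property, which also underlies the uniqueness of Markov
boundaries \cite{Pearl}. Working backwards from the terminal nodes of a
graph is a standard device \cite{Frydenberg,Lauritzen}, and Sadeghi and
Wermuth~\cite{Sadeghi} have compared pairwise Markov conditions for
regression graphs directly from such properties of independence. What we
contribute is the argument in Section~\ref{section:Chain}.

\section{Graphs and Independence}\label{section:Graphs}

In this section we fix notation and collect the elementary facts that we
use.

Consider a graph on a finite set $\N$, with at most one edge between two
distinct nodes, either directed ($B \to A$) or undirected ($B \sim A$). The
{\em boundary} $\bd(A)$ contains the nodes $B$ with $B \to A$ (the
{\em parents} of $A$) or $B \sim A$. A {\em path} is a sequence of distinct
nodes $C_0,\dots,C_k$, $k \geq 1$, with $C_{j-1} \in \bd(C_j)$ for each $j$;
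a {\em cycle} is defined likewise but with $C_k=C_0$. Either is
{\em directed} if it uses at least one directed edge. The set $\de(A)$ of
{\em descendants} of $A$ contains the nodes reached by directed paths from
$A$. A {\em chain graph} is a graph with no directed cycle.

In a chain graph, $B \in \de(A)$ iff some path leads from $A$ to $B$ and
none leads back. Indeed, an undirected path can be reversed; and if a path
from $A$ to $B$ uses an edge $C \to D$, a way back would give a path from
$D$ to $C$, closing a directed cycle. Consequently {\em descent is a strict
partial order, and $\de(A)$ is disjoint from $\bd(A)$}.

Nodes are also binary random variables, and $\indep$ denotes stochastic
independence. The local Markov condition for chain graphs is:\footnote{
Definition~1 of \cite{Cozman} is worded with parents as the conditioning
set, but the proof there conditions on the boundary, as is standard.}

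\begin{definition}[LMC(C)]
For each node $A$,
\[
A \indep \N \setminus (\{A\} \cup \bd(A) \cup \de(A)) \mid \bd(A).
\]
\end{definition}

Take a {\em positive} distribution, one that gives nonzero probability to
every configuration $x$ of $\N$. For $A \notin W \subseteq \N$, write
$\pr{A|W}$ for the function $x \mapsto \pr{A=1|W=x_W}$. If $V \subseteq W$,
then $A \indep W \setminus V \mid V$ means that $\pr{A|W}=\pr{A|V}$. Also,
$\pr{A|V}$ is a weighted average of $\pr{A|W}$ over the values of
$W \setminus V$. Averaging in this way, we see that the LMC(C) yields:
\begin{equation}\label{equation:Local}
\begin{array}{l}
\pr{A|U} = \pr{A|\bd(A)} \ \mbox{ whenever} \\[2pt]
\quad \bd(A) \subseteq U \subseteq \N \setminus (\{A\} \cup \de(A)).
\end{array}
\end{equation}

Say that a function {\em ignores} a variable if flipping that variable alone
never changes the value of the function. Then, for any $S \subseteq \N$:
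\begin{equation}\label{equation:Ignore}
\begin{array}{l}
\pr{A|W} = \pr{A|W \setminus S} \ \mbox{ whenever} \\[2pt]
\quad \pr{A|W} \mbox{ ignores each variable in } S.
\end{array}
\end{equation}
For two configurations that agree outside $S$ are linked by flips within
$S$, so the values being averaged are all equal. Positivity matters here: it
ensures that $\pr{A|W}$ is defined at each configuration along the way.

\section{Logical Credal Networks}

A LCN has a finite set $\N$ of propositions, identified with their indicator
variables, and two sets $\mathcal{T}_U$ and $\mathcal{T}_D$ of constraints
$\alpha \leq \pr{\phi|\psi} \leq \beta$. Here $\phi$ and $\psi$ are
propositional formulas, and $\psi$ may be absent.

The {\em dependency graph} is a directed graph, with opposite edges allowed.
It has a node for each proposition. Each constraint contributes
{\em formula-nodes} $\phi$ and $\psi$ and the edges
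\[
B \to \psi, \qquad \psi \to \phi, \qquad \phi \to A,
\]
for all propositions $B$ in $\psi$ and $A$ in $\phi$ (only the last kind if
$\psi$ is absent). A constraint in $\mathcal{T}_U$ also contributes
$A \to \phi$ for all $A$ in $\phi$. We comment on repeated formulas at the
end of Section~\ref{section:Structure}.

The following definitions are from \cite{Qian}, in the terminology of
\cite{Cozman}.

\begin{definition}
Let $A$ and $B$ be distinct propositions. Then $B \in \lpa(A)$, the set of
{\em lcn-parents} of $A$, if the dependency graph has a path from $B$ to $A$
with only formula-nodes in its interior. And $B \in \lde(A)$, the set of
{\em lcn-descendants} of $A$, if it has a path from $A$ to $B$ with no
lcn-parent of $A$ in its interior.
\end{definition}

We collect the remaining propositions in
\[
R(A) = \N \setminus (\{A\} \cup \lpa(A) \cup \lde(A)).
\]

\begin{definition}[LMC(LCN)]
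For each proposition $A$,
\[
A \indep R(A) \mid \lpa(A).
\]
\end{definition}

\section{From Networks to Structures}\label{section:Structure}

The {\em structure} of a LCN \cite{Cozman} is the graph on $\N$ obtained as
follows, where only pairs of distinct propositions are considered:
\begin{enumerate}
\item For each constraint in $\mathcal{T}_U$, draw $B \sim A$ for all $A$
and $B$ in $\phi$.
\item For each constraint, draw $B \to A$ for all $B$ in $\psi$ and $A$ in
$\phi$.
\item Discard repetitions. If two nodes are still joined by more than one
edge, join them by a single undirected edge instead.
\end{enumerate}
From now on $\bd$ and $\de$ refer to the structure. We need three
observations, valid for any LCN; the first is Lemma~6 in \cite{Cozman}.

\begin{lemma}\label{lemma:Structure}
For each proposition $A$:
\begin{itemize}
\item[(a)] $\lpa(A)=\bd(A)$;
\item[(b)] $\lde(A) \subseteq \bd(A) \cup \de(A)$;
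\item[(c)] if $B \in R(A)$, then $\bd(B) \subseteq R(A) \cup \bd(A)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A path from $B$ to $A$ through formula-nodes stays within one
constraint. So it is $B \to \psi \to \phi \to A$ or, for a constraint in
$\mathcal{T}_U$, $B \to \phi \to A$. These are exactly the cases in which
Steps 2 and 1 put $B$ in $\bd(A)$, and Step 3 changes no boundary.

(b) Take a path witnessing $B \in \lde(A)$, where $B \notin \bd(A)$. By (a),
its propositions form a path in the structure whose second node is outside
$\bd(A)$. The first edge is therefore directed, and $B \in \de(A)$.

(c) Suppose $C \in \bd(B)$ lies outside $R(A) \cup \bd(A)$. By (a), $C$ is
either $A$ or a lcn-descendant of $A$ that is not a lcn-parent of $A$. Follow
a witnessing path from $A$ to $C$ (empty if $C=A$), continue to $B$ through
formula-nodes, and erase any loops. This shows $B \in \lde(A)$, contrary to
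$B \in R(A)$.
\end{proof}

A word is in order about repeated formulas. Formula-nodes that carry the
same formula in the same role, conditioned or conditioning, may be merged
without effect. Nodes in different roles must be kept apart, as the proof of
Lemma~6 in \cite{Cozman} tacitly assumes; otherwise both that lemma and the
theorem below fail. For instance, constraints on $\pr{\neg B|A}$ and
$\pr{C|\neg B}$ have structure $A \to B \to C$, but a shared node $\neg B$
would make $A$ a lcn-parent of $C$ and leave the LMC(LCN) vacuous. A reader
who prefers shared nodes can take (a) as the definition of the structure;
nothing else in our proofs depends on the convention.

\section{Chain Graphs and Factorization}\label{section:Chain}

We can now prove Theorem~10 of \cite{Cozman}:

\begin{theorem}\label{theorem:Main}
Suppose the structure of a LCN is a chain graph. Then a positive
distribution satisfies the LMC(LCN) iff it satisfies the LMC(C) with respect
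to the structure.
\end{theorem}

Before the proof, it is useful to see why the two conditions cannot simply
be matched node by node.

\begin{example}\label{example:Four}
Let $\mathcal{T}_U$ require each of $\pr{A \vee B}$, $\pr{C|B}$ and
$\pr{C \vee D}$ to lie in $[0.4,0.8]$, and let $\mathcal{T}_D$ be empty. The
structure is
\[
A \sim B \to C \sim D.
\]
At $A$, the LMC(LCN) imposes $A \indep \{C,D\} \mid B$, while the LMC(C)
imposes nothing, as $C$ and $D$ are descendants of $A$. The missing relation
has to come from the LMC(C) at those descendants.
\end{example}

\begin{proof}[Proof of Theorem~\ref{theorem:Main}]
By Lemma~\ref{lemma:Structure}(a,b), the two conditions use the same
conditioning set at $A$, and $R(A)$ contains
$\N \setminus (\{A\} \cup \bd(A) \cup \de(A))$. So the LMC(LCN) implies the
LMC(C).

Suppose the LMC(C) holds. Fix $A$, and let
\[
W = R(A) \cup \bd(A), \qquad f = \pr{A|W}.
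\]
It suffices to show that $f$ ignores each descendant of $A$, for then
Expressions (\ref{equation:Ignore}) and (\ref{equation:Local}) give
\[
f = \pr{A|W \setminus \de(A)} = \pr{A|\bd(A)},
\]
which is the LMC(LCN) at $A$.

Assume otherwise. As descent is a strict partial order on a finite set,
there is $B \in \de(A)$ such that $f$ does not ignore $B$ but ignores each
descendant of $B$. Then $B \in W \setminus \bd(A) = R(A)$, so
$\bd(B) \subseteq W$ by Lemma~\ref{lemma:Structure}(c). Let
$V = W \setminus (\{B\} \cup \de(B))$. Both $V$ and $V \cup \{A\}$ contain
$\bd(B)$ and avoid $\{B\} \cup \de(B)$. Hence Expression
(\ref{equation:Local}), applied to $B$, gives
$\pr{B|V \cup \{A\}} = \pr{B|V}$; that is, $A \indep B \mid V$. Using
Expression (\ref{equation:Ignore}) and then this independence,
\[
f = \pr{A|V \cup \{B\}} = \pr{A|V}.
\]
So $f$ ignores $B$, a contradiction.
\end{proof}

The interest of the theorem lies in the factorization that comes with it.
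This factorization is due to Frydenberg~\cite{Frydenberg}. For completeness
we derive it too, with the expansion that Besag~\cite{Besag} used for the
Hammersley--Clifford theorem.

Let $T_1,\dots,T_m$ be the {\em chain components}, that is, the connected
components left when directed edges are deleted. Number them so that
directed edges point from earlier to later components. Let $\mathcal{C}_i$
contain the sets $S \subseteq \N$ that meet $T_i$ and satisfy
$S \subseteq \{A\} \cup \bd(A)$ for all $A \in S \cap T_i$. Write
$x^S = \prod_{A \in S} x_A$.

\begin{corollary}
Suppose the structure of a LCN is a chain graph. A positive distribution
satisfies the LMC(LCN) iff, for some real numbers $c_{i,S}$,
\[
\pr{x} = \prod_{i=1}^m \frac{1}{Z_i(x)}
\exp\Big( \sum_{S \in \mathcal{C}_i} c_{i,S}\, x^S \Big),
\]
where $Z_i$ is the sum of the $i$th exponential over the values of $T_i$
(so $Z_i$ depends only on parents of nodes in $T_i$).
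\end{corollary}

\begin{proof}
By Theorem~\ref{theorem:Main} we may work with the LMC(C). Suppose it holds,
and let $V_i = T_1 \cup \dots \cup T_i$. There is a unique expansion
$\log \pr{x_{V_i}} = \sum_{S \subseteq V_i} c_{i,S}\, x^S$. For $A \in T_i$,
the log-odds of $A$ given $V_i \setminus \{A\}$ equal
$\sum_{S \ni A} c_{i,S}\, x^{S \setminus \{A\}}$, and they depend only on
$\bd(A)$ by Expression (\ref{equation:Local}). By uniqueness, $c_{i,S}=0$
whenever $S$ meets $T_i$ and $S \notin \mathcal{C}_i$. Terms that do not
meet $T_i$ cancel in $\pr{x_{T_i}|x_{V_{i-1}}}$, which is therefore the
$i$th factor. The chain rule gives the product.

Conversely, assume the product form and take $A \in T_i$. The set $\de(A)$
is a union of components, and no node outside it has a parent in
$\{A\} \cup \de(A)$. Sum out those components from last to first; each
factor in turn sums to one. In what is left, $A$ occurs only in the $i$th
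exponential, through sets $S \subseteq \{A\} \cup \bd(A)$. This gives the
LMC(C) at $A$.
\end{proof}

\section{Zero Probabilities and Directed Cycles}

We now check that both hypotheses of Theorem~\ref{theorem:Main} are needed.

\begin{example}
In Example~\ref{example:Four}, the LMC(C) amounts to
$C \indep A \mid \{B,D\}$ and $D \indep \{A,B\} \mid C$. Let $A$ and $B$ be
independent fair coins, and let $C=D=A$. The constraints are satisfied, and
both relations hold because $C$ and $D$ determine each other. Yet
$A \indep \{C,D\} \mid B$ fails. So positivity cannot be omitted.
\end{example}

\begin{example}
Let $\mathcal{T}_U$ consist of constraints on $\pr{B|A}$, $\pr{C|B}$,
$\pr{A|C}$ and $\pr{C \vee D}$, and let $\mathcal{T}_D$ be empty. The
structure is the directed cycle $A \to B \to C \to A$ together with
$C \sim D$. For each node, every other node is a descendant or lies in the
boundary, so the LMC(C) imposes nothing. But every path from $A$ to $D$
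crosses $C$, the only lcn-parent of $A$, so the LMC(LCN) imposes
$A \indep D \mid C$. Thus the conditions differ even for positive
distributions.
\end{example}

\section{Conclusion}

In this paper we proved that the Markov condition of a LCN is equivalent,
for positive distributions, to the local condition on its structure whenever
that structure is a chain graph. The proof uses the local condition at a
node and at one well-chosen descendant, in place of the global Markov
condition and moral graphs.

Positivity enters only through Expression (\ref{equation:Ignore}), where we
move between configurations by single flips. It would be worthwhile to find
out which hard logical constraints leave enough configurations for such
moves to remain possible, as those constraints are natural in LCNs.

\end{document}
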